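# AN ENTROPY FORM OF THE MAX-FLOW MIN-MULTICUT THEOREM WITH LEADING CONSTANT ONE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $k$ commodities be given in an undirected graph with edge capacities. For a multicommodity flow $f$ of value $|f|$, let $H(f)$ be the entropy, in nats, of a random endpoint of a random unit of $f$. We prove that

$$\text{min multicut}\ \le\ \max_{f\text{ feasible}}\ |f|\,\bigl(H(f)+\ln(1+H(f))+4\bigr),$$

and we find a multicut meeting this bound in deterministic polynomial time. In particular, for $k\ge3$,

$$\frac{\text{min multicut}}{\ln k+\ln\ln k+O(1)}\ \le\ \text{max flow}\ \le\ \text{min multicut}.$$

The coefficient of $\ln k$ is 4 in the theorem of Garg, Vazirani, and Yannakakis, and 2 in the best earlier bounds known to us. We also show that it cannot be less than $0.641$, and that bringing it below $0.961$ would improve the leading constant in the Moore bound on the girth of cubic graphs.

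**Key words.** approximation algorithm, multicommodity flow, minimum multicut, entropy

**AMS subject classifications.** 68Q25, 90B10

## 1. Introduction.

For one commodity [FF], and for two [Hu], the maximum flow $F$ in an undirected network equals the minimum capacity $M$ of a set of edges separating every source from its sink. For three or more commodities only the inequality $F\le M$ survives. Building on the work of Leighton and Rao [LR], Garg, Vazirani, and Yannakakis [GVY] proved that with $k$ commodities

$$M\le 4\ln(k+1)\,F,$$

and they showed by an expander example that the order $\log k$ is correct. Their proof is also an approximation algorithm for the minimum multicut.

Two refinements reduce the coefficient 4 to 2. One is to give each root in the region growing of [GVY] an initial weight smaller by a factor $\ln k$. The other is to use the random partition of Călinescu, Karloff, and Rabani [CKR], which yields the ratio $2(1+\frac12+\dots+\frac1k)$. We know of no better bound for general graphs. Günlük [Gu] observed that $k$ may be replaced by the size of a smallest vertex cover of the demand graph. Smaller ratios hold in special classes, such as planar graphs [TV] and graphs of bounded treewidth [FIKMZ]; see [KK] for recent work on the constants in such classes.

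Since the order $\log k$ cannot be improved in the worst case, two questions remain. What is the coefficient? And which property of an instance does $\log k$ stand for? We make progress on both. Choose a path of a flow $f$ with probability proportional to the amount it carries, choose one of its two ends at random, and let $H(f)$ be the entropy of the resulting vertex. We show that every instance has a feasible flow $f$, not necessarily a maximum one, with

$$M\le |f|\,\bigl(H(f)+\ln(1+H(f))+4\bigr).$$

Thus a multicut can greatly exceed the maximum flow only if some flow is spread over many terminals. As $H(f)\le\ln 2k$, we obtain for $k\ge3$

$$M\le(\ln k+\ln\ln k+O(1))\,F .$$

In the other direction, for infinitely many $k$ we construct instances with

$$M\ge\Bigl(\frac{4}{9\ln2}-o(1)\Bigr)F\ln k,\qquad \frac4{9\ln 2}=0.641\ldots.$$

We do not determine the exact coefficient. However, the construction accepts any family of cubic graphs of large girth, and a family asymptotically meeting the Moore bound would give $2/(3\ln2)=0.961\ldots$. So our coefficient cannot be lowered by 4% without progress on the girth problem. For the partition lemma on which our algorithm rests, we prove optimality within 4% unconditionally.

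Our rounding uses exponential clocks, as in the geometric rounding of Ge et al. [GHYZ] and the multiway cut algorithm of Buchbinder, Naor, and Schwartz [BNS]. Applied to weights that decay exponentially with distance, clocks give a close relative of the random shift clustering of Miller, Peng, and Xu [MPX]. Budzinski, Curien, and Petri [BCP] used Voronoi cells with shared boundaries to gain a constant over balls in hyperbolic surfaces, and guarantees that vary from terminal to terminal appear in the work of Elkin, Filtser, and Neiman [EFN]. What we add is a sharp estimate of the separation probability, a truncation that makes every outcome a multicut, and a minimax argument that turns the resulting bound into an entropy. The lower bound uses random lifts of graphs of large girth, a device familiar from integrality gaps for unique games [GT].

The same lemmas give a bound in terms of the number of vertices needed to meet all source–sink paths (§6). They also give the coefficient $\frac12$ for the min-max ratio of graph bipartization and 2CNF≡ deletion (§7).

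## 2. LP formulations.

An instance consists of an undirected graph $G=(V,E)$, capacities $c_e\ge0$, and pairs $\{s_i,t_i\}$, $1\le i\le k$, with $s_i\ne t_i$. In statements about running time the capacities are rational. Let $T$ be the set of all sources and sinks, called *terminals*, and let $N=|T|\le 2k$.

A *feasible flow* $f$ assigns nonnegative amounts to the simple $s_i$–$t_i$ paths so that each edge $e$ carries at most $c_e$ in total. We write $f_i$ for the amount of commodity $i$ and $|f|=\sum_i f_i$. The maximum of $|f|$ is $F$. A *multicut* is a set of edges meeting every $s_i$–$t_i$ path, and the minimum capacity of a multicut is $M$. If $F=0$ then $M=0$, so we assume $F>0$.

For $f\neq0$ put

$$\pi_f(v)=\frac1{2|f|}\sum_{i:\,v\in\{s_i,t_i\}}f_i,\qquad H(f)=\sum_{v\in T}\pi_f(v)\ln\frac1{\pi_f(v)},$$

and put $H(0)=0$. Then $0\le H(f)\le\ln N$.

We shall need the flow problem with unequal profits. Give each terminal $v$ a *radius* $y_v\ge0$, and let a unit of commodity $i$ earn $y_{s_i}+y_{t_i}$. By LP duality the maximum profit is

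$$B(y)=\max_f\sum_i (y_{s_i}+y_{t_i})f_i=\min\Bigl\{\sum_e c_ed_e:\ d\ge0,\ \mathrm{dist}_d(s_i,t_i)\ge y_{s_i}+y_{t_i}\ \ \forall i\Bigr\},\tag{1}$$

where $\mathrm{dist}_d$ is the shortest path distance under the edge lengths $d_e$. This program has an equivalent formulation of polynomial size, using vertex potentials. When all radii are $\frac12$, it is the usual relaxation of the multicut problem and $B(y)=F$.

Our radii are determined by a strictly positive probability vector $p$ on $T$ and a number $0<\epsilon\le\frac15$:

$$y_v=\frac12\ln\frac1{\epsilon p_v}.\tag{2}$$

The profit of a flow is then

$$\sum_i (y_{s_i}+y_{t_i})f_i=|f|\Bigl(\ln\frac1\epsilon+\sum_{v\in T}\pi_f(v)\ln\frac1{p_v}\Bigr).\tag{3}$$

By Gibbs' inequality, the infimum over $p$ of the last sum is $H(f)$.

## 3. Overview of the algorithm.

We solve (1) with the radii (2) and label every vertex by a terminal. Each terminal $v$ receives a label at distance less than $y_v$ from it. The two members of a pair therefore get different labels, and the edges whose ends are labeled differently form a multicut.

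All labels compete at once. At a vertex $u$, label $v$ has weight roughly $p_ve^{-2\,\mathrm{dist}_d(u,v)}$, and one set of random clocks selects a winner at every vertex. Along an edge, some labels gain weight and others lose it. The winner changes only to the extent that two competitors move relative to one another, and two labels drawn at random move in opposite directions at most half of the time. This is the source of the factor two gained over growing one ball at a time.

Exponential weights never vanish, so a distant label could occasionally win. We prevent this by subtracting a small amount from each weight. The probability of cutting an edge $e$ is then at most $(1+5\epsilon)d_e$. It remains to choose $p$ and $\epsilon$, and the best choice produces the entropy.

## 4. Two rounding lemmas.

The lemmas of this section concern an arbitrary finite set of labels $1,\dots,K$. This generality is used in §6.

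### 4.1. Comparing two weight vectors.

Let $X_1,\dots,X_K$ be independent exponential random variables of mean 1, the *clocks*. For a nonzero vector $w\ge0$, let $\lambda(w)$ be the index minimizing $X_i/w_i$ among those with $w_i>0$. It is almost surely unique. The same clocks are used for all vectors.

LEMMA 4.1. *Let $w,w'\ge0$ have coordinate sums $Z,Z'>0$. Then*

$$\Pr[\lambda(w)\ne\lambda(w')]\le\frac1{ZZ'}\sum_{i<j}|w_iw'_j-w_jw'_i|.$$

*Proof.* By scaling we may assume $Z=Z'=1$. Put

$$U_i=\sum_j\max(w_iw_j',\,w_jw_i'),\qquad L_i=\sum_j\min(w_iw_j',\,w_jw_i').$$

Suppose $w_i,w_i'>0$. Label $i$ wins for both vectors exactly when $X_j>X_i\max(w_j/w_i,\,w_j'/w_i')$ for all $j\ne i$. Integrating over $X_i$ shows that this event has probability $w_iw_i'/U_i$, a known formula (see [MJ]).

We have $U_i+L_i=w_i+w_i'$ and $L_i\le\min(w_i,w_i')$. Hence $U_iL_i\le w_iw_i'$, and the probability is at least $L_i$. This lower bound also holds if $w_i$ or $w_i'$ is zero, for then $L_i=0$. Finally, $\min(a,b)=\frac12(a+b-|a-b|)$ gives

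$$\sum_iL_i=1-\sum_{i<j}|w_iw'_j-w_jw'_i|.\qquad\square$$

### 4.2. Labeling a metric space.

Let $\rho$ be a finite-valued pseudometric on $V$. Let $g_1,\dots,g_K$ be real functions on $V$ with $|g_i(u)-g_i(v)|\le\rho(u,v)$ for all $u,v$. Let $p$ be a strictly positive probability vector on the labels, and let $0<\epsilon\le\frac15$. Define

$$m(u)=\sum_jp_je^{-2g_j(u)},\qquad x_i(u)=\frac{e^{-2g_i(u)}}{m(u)},\qquad w_i(u)=p_i\,(x_i(u)-\epsilon)_+,\tag{4}$$

where $a_+=\max(a,0)$. Since $\sum_ip_ix_i(u)=1$, the sum of the weights at $u$ lies between $1-\epsilon$ and 1. Give $u$ the label $\lambda(u)=\lambda(w(u))$.

LEMMA 4.2. *This labeling has the following properties.*

(a) *If $\lambda(u)=i$, then $e^{-2g_i(u)}>\epsilon\,m(u)$.*

(b) *For all $u,v\in V$, $\Pr[\lambda(u)\ne\lambda(v)]\le(1+5\epsilon)\rho(u,v)$.*

*Proof.* Part (a) holds because the winning label has positive weight.

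For (b), note that (4) assigns a weight vector to every point $g\in\mathbb R^K$. Consider first two points $g,g'$ with $|g_i-g_i'|\le\eta$ for all $i$, where $\eta$ is small. Let $x,w,Z$ and $x',w',Z'$ be the corresponding vectors and weight sums.

Write $x_i'=(1+a_i)x_i$. Any two of the numbers $1+a_i$ are within a factor $e^{4\eta}$ of each other, and their average with weights $p_ix_i$ is 1. So there is an interval of length $A=e^{4\eta}-1$ containing 0 and all the $a_i$.

Next write $w_i'=(1+a_i)w_i+r_i$. Since

$$w_i'=p_i(x_i'-\epsilon)_+\qquad\text{and}\qquad(1+a_i)w_i=p_i\bigl(x_i'-\epsilon(1+a_i)\bigr)_+,$$

we have $|r_i|\le p_i\epsilon A$, and so $\sum_i|r_i|\le\epsilon A$. Also,

$$w_iw_j'-w_jw_i'=w_iw_j(a_j-a_i)+w_ir_j-w_jr_i .$$

Let $W(t)$ be the sum of the $w_i$ with $a_i\le t$. The product $W(t)(Z-W(t))$ is at most $Z^2/4$, and it vanishes outside an interval of length $A$. Thus

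$$\sum_{i<j}w_iw_j|a_i-a_j|=\int W(t)\bigl(Z-W(t)\bigr)\,dt\le\frac{AZ^2}4 .$$

The terms containing the $r_i$ contribute at most $Z\epsilon A$ in absolute value. By Lemma 4.1,

$$\Pr[\lambda(w)\ne\lambda(w')]\le\frac A4\cdot\frac{Z+4\epsilon}{Z'} .$$

Here $A/4=\eta+O(\eta^2)$, $Z'\ge Z-2A$, and $Z\ge1-\epsilon\ge\frac45$. The probability is therefore at most $(1+5\epsilon)\eta+O(\eta^2)$, with an absolute constant in the error term.

Now divide the line segment from $g(u)$ to $g(v)$ into $J$ equal parts. If its ends get different labels, then so do the ends of some part. Apply the estimate to each part with $\eta=\rho(u,v)/J$, add, and let $J\to\infty$. □

COROLLARY 4.3. *Let $T\subseteq V$, and let the radii $y_v$, $v\in T$, be given by (2). There is a random map $\lambda:V\to T$ such that $\rho(v,\lambda(v))<y_v$ for every $v\in T$ in every outcome, and $\Pr[\lambda(u)\ne\lambda(v)]\le(1+5\epsilon)\rho(u,v)$ for all $u,v\in V$.*

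*Proof.* Use the members of $T$ as labels, with $g_t(u)=\rho(u,t)$. For $v\in T$ we have $m(v)\ge p_v$. Lemma 4.2(a) then gives $e^{-2\rho(v,\lambda(v))}>\epsilon p_v=e^{-2y_v}$. □

## 5. The entropy max-flow min-multicut theorem.

THEOREM 5.1. *Every instance on an undirected graph with edge capacities satisfies*

$$M\le\Psi:=\max_{f\text{ feasible}}\ |f|\,\bigl(H(f)+\ln(1+H(f))+4\bigr).$$

*A multicut of capacity at most $\Psi$ can be found in deterministic polynomial time.*

Since $|f|\le F$ and $H(f)\le\ln N$, we get the following.

COROLLARY 5.2 (approximate max-flow min-multicut theorem). *With $N\le\min(2k,|V|)$ terminals,*

$$F\le M\le\bigl(\ln N+\ln(1+\ln N)+4\bigr)F,$$

*and the minimum multicut can be approximated within this factor in deterministic polynomial time.*

The theorem can be much stronger than the corollary. Number the commodities in any order, and let commodity $i$ contribute $3/(\pi^2i^2)$ to $p_v$ at each of its two terminals. These contributions sum to at most 1, so Gibbs' inequality gives

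$$\Psi=O\Bigl(\max_f\sum_if_i\ln(i+1)\Bigr).$$

For example, suppose that for every $j$ the commodities $j,\dots,k$ together can carry only $O(F/\ln^2(j+1))$. Summation by parts then gives $\Psi=O(F)$, whatever the value of $k$.

### 5.1. Proof of the inequality.

Fix $p$ and $\epsilon$, take the radii (2), and let $d$ be an optimal dual solution in (1). Put $\rho=\min(\mathrm{dist}_d,\ 2\max_vy_v)$. This is a finite pseudometric, it is at most $d_e$ across each edge $e$, and $\rho(s_i,t_i)\ge y_{s_i}+y_{t_i}$ for all $i$.

Label the vertices by Corollary 4.3, and cut each edge whose ends have different labels. If $s_i$ and $t_i$ had the same label, the triangle inequality would give $\rho(s_i,t_i)<y_{s_i}+y_{t_i}$. So every outcome is a multicut. Its expected capacity is at most

$$\Gamma(p,\epsilon):=(1+5\epsilon)B(y),$$

and hence $M\le\Gamma(p,\epsilon)$.

We optimize the parameters with Sion's minimax theorem [Si]. It states, in particular, that $\inf_z\max_f=\max_f\inf_z$ for a function that is continuous and concave in $f$ on a compact convex set, and continuous and convex in $z$ on a convex set.

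Expression (3) is linear in $f$ and convex in $p$. Therefore

$$\inf_p\Gamma(p,\epsilon)=\max_f\Phi(f,\epsilon),\qquad\text{where }\ \Phi(f,\epsilon)=(1+5\epsilon)\,|f|\Bigl(H(f)+\ln\frac1\epsilon\Bigr).$$

The function $\Phi$ is continuous. It is concave in $f$, being an infimum of linear functions. Its second derivative in $\epsilon$ is $|f|(1-5\epsilon)/\epsilon^2$, so it is convex in $\epsilon$ on the interval

$$I=\Bigl[\frac1{5(1+\ln N)},\ \frac15\Bigr].$$

A second application of the minimax theorem gives

$$\inf_{\epsilon\in I}\ \inf_p\ \Gamma(p,\epsilon)=\max_f\ \min_{\epsilon\in I}\ \Phi(f,\epsilon).$$

For a flow of entropy $H$, choose $\epsilon=1/(5(1+H))\in I$. Then

$$(1+5\epsilon)\Bigl(H+\ln\frac1\epsilon\Bigr)=H+\ln(1+H)+\ln5+1+\frac{\ln(1+H)+\ln5-1}{1+H}\le H+\ln(1+H)+3.3,\tag{5}$$

because the last fraction is at most $5/e^2$. We conclude that

$$M\le\inf_{\epsilon\in I}\ \inf_p\ \Gamma(p,\epsilon)\le\Psi_0:=\max_f|f|\bigl(H(f)+\ln(1+H(f))+3.3\bigr).\tag{6}$$

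### 5.2. Finding the multicut.

We have $\Psi_0\ge3.3F$, so a flow attaining $\Psi_0$ has value at least $3.3F/(2\ln N+3.3)$. It follows that $\Psi-\Psi_0\ge F/(\ln N+2)$. Thus it suffices to carry out each step of §5.1 with additive error $O(\gamma F)$, in time polynomial in the input size and $1/\gamma$.

*Large capacities.* Compute $F$ and contract all edges of capacity greater than $F$. No pair is merged, since a path of such edges would carry more than $F$. A flow in the contracted graph lifts to $G$ as long as its value does not exceed the smallest contracted capacity. By scaling, no flow in the contracted graph has value greater than $F$, and so all of them lift. Merging terminals cannot increase entropy, so $\Psi$ does not increase. We may therefore assume $\sum_ec_e\le|E|F$.

*The parameters.* Mixing $p$ with a $\gamma$ fraction of the uniform vector increases $\Gamma$ by $O(\gamma F)$. So we may require $p_v\ge\gamma/N$ for all $v$. On this domain, and for $\epsilon\in I$, the partial Lipschitz constants of $\Gamma/F$ are polynomial in $N/\gamma$. We try a polynomial grid of values of $\epsilon$. For each of them, $\Gamma$ is a convex function of $p$ that can be evaluated to any precision by linear programming, and we minimize it by the ellipsoid method [GLS]. We then solve (1), with the radii rounded up slightly to rationals.

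*The clocks.* Let $\eta$ be a small inverse polynomial. Replace each weight in (4) by a nonnegative rational that is no larger and differs from it by at most $\eta$. No new weight becomes positive, so every outcome remains a multicut. By Lemma 4.1, the label of any given vertex changes with probability $O(N\eta)$.

For an edge $e$, let $A_{e,i}$ be the event that label $i$ is the strict winner at both ends of $e$. The quantity

$$\sum_ec_e\Bigl(1-\sum_i\Pr[A_{e,i}]\Bigr)\tag{7}$$

bounds the expected capacity of the multicut however ties are broken, and it equals this expectation for exponential clocks.

Replace each clock by a variable that is uniform on $O(1/\eta)$ positive rationals and whose distribution function is within $\eta$ of the exponential one. The event $A_{e,i}$ is monotone in each clock separately, so its probability changes by $O(N\eta)$. The total change in (7) is $O(N^2\eta|E|F)$, which is at most $\gamma F$ for a suitable $\eta$.

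With some of the discrete clocks fixed, the conditional probability of $A_{e,i}$ is a sum, over the possible values of $X_i$, of a product of factors, one for each other clock. It can be computed exactly in polynomial time. We fix the clocks one at a time without increasing the conditional value of (7). This completes the proof of Theorem 5.1. □

### 5.3. Nearly tight examples.

THEOREM 5.4. *Let $Q$ be a cubic graph with $n$ vertices and girth $g\ge\log_2n$. There is an instance with unit capacities for which*

$$\ln k=\ln n+O(\sqrt{\ln n})\qquad\text{and}\qquad M/F\ge g/3-O(\sqrt{\ln n}).$$

*Proof.* Let $\eta=1/\sqrt{\ln n}$ and $q=\lceil54^{1/\eta}\rceil$. Orient the edges of $Q$, and give each edge $uv$ an independent uniform shift $a_{uv}\in\mathbb Z_q$. Call a subgraph of $Q$ *balanced* if the signed sum of the shifts around each of its cycles is zero. A connected subgraph with $j$ edges and $s$ vertices is balanced with probability $q^{-(j-s+1)}$.

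A connected subgraph with $j$ edges is traced by a closed walk of length $2j$, so there are at most $n9^j$ such subgraphs. If one of them contains a cycle, then $j\ge g$ and $n\le2^j$. The expected number of balanced connected subgraphs with $j-s+1>\eta j$ is therefore at most

$$\sum_{j\ge g}18^jq^{-\eta j}\le\sum_{j\ge1}3^{-j}<1 .$$

Fix shifts for which there is none.

Let $G$ have vertex set $V(Q)\times\mathbb Z_q$, with an edge from $(u,x)$ to $(v,x+a_{uv})$ for each edge $uv$ and each $x$. Any two distinct vertices with the same first coordinate form a source–sink pair. Thus $k=n\binom q2$.

A simple path joining a pair projects to a closed walk in $Q$ that never immediately retraces an edge. Such a walk contains a cycle and has length at least $g$. Since $G$ has $3nq/2$ edges,

$$F\le\frac{3nq}{2g}.$$

After a multicut is removed, each component projects injectively onto a balanced connected subgraph of $Q$. If the component has $s$ vertices and $j$ edges, then $j\le s+\eta j$. So at most $nq+\eta\cdot3nq/2$ edges remain, and

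$$M\ge(1-3\eta)\frac{nq}2 .$$

Hence $M/F\ge(1-3\eta)g/3$. The theorem follows because $g=O(\log n)$ in a cubic graph. □

Weiss [We] proved that the bipartite sextet graphs of Biggs and Hoare [BH], an infinite family of cubic graphs, have girth at least $(\frac43-o(1))\log_2n$.

COROLLARY 5.5. *For infinitely many $k$ there are instances with $M\ge(\frac49-o(1))F\log_2k$. On these instances $M\ge(\frac4{9\ln2}-o(1))\Psi$.*

The Moore bound says that a cubic graph has girth at most $2\log_2n+O(1)$. To our knowledge its leading constant has never been improved. If Corollary 5.2 held with a coefficient smaller than $2/(3\ln2)$ in front of $\ln N$, Theorem 5.4 would yield such an improvement.

For partitions into sets of bounded radius no hypothesis on girth is needed. Apply Corollary 4.3 to an $n$-point metric, with $T=V$, uniform $p$, and $\epsilon=1/(5\ln n)$, and rescale. We obtain a random partition into sets of radius less than $r$ that separates $u$ and $v$ with probability at most

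$$\Bigl(\frac12+o(1)\Bigr)\frac{\ln n}{r}\,\rho(u,v).$$

The next theorem shows that $\frac12$ cannot be replaced by anything less than $1/(3\ln2)=0.480\ldots$.

THEOREM 5.6. *Fix $0<\eta<\frac13$. For all large even $n$ there is a cubic multigraph on $n$ vertices in which every partition into sets, each contained in a ball of radius $(1-\eta)\log_2n$, cuts at least a fraction $\frac13-\eta$ of the edges.*

*Proof.* Such a ball has at most $3n^{1-\eta}$ vertices. Pair $3n$ half-edges at random, three at each vertex. Fix a set of $s\le3n^{1-\eta}$ vertices, and expose the partners of its half-edges one at a time. Each partner lies in the set with conditional probability at most $2s/n$. The expected number of sets of size $s$ that span at least $(1+\eta)s$ edges is thus at most

$$\Bigl(\frac{en}s\Bigr)^s8^s\Bigl(\frac{2s}n\Bigr)^{(1+\eta)s}\le\bigl(100\,(s/n)^\eta\bigr)^s .$$

The sum over $s\le3n^{1-\eta}$ tends to zero. In a graph with no such set, the partition leaves at most $(1+\eta)n$ of the $3n/2$ edges uncut. □

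## 6. Few vertices meeting all paths.

An instance may have many terminals although a few vertices meet all of its source–sink paths. A vertex cover of the demand graph, as in [Gu], is one such set of vertices. The coefficient one persists for any such set.

THEOREM 6.1. *Suppose that a set $S$ of $K$ vertices, which may include terminals, meets every $s_i$–$t_i$ path for every $i$. Then*

$$M\le\Bigl(\ln K+\frac32\ln(1+\ln K)+6\Bigr)F .$$

*Proof.* Put $\epsilon=1/(5(1+\ln K))$ and $L=\ln(\sqrt2\,K\epsilon^{-3/2})$. By (1) there are lengths $d$ with $\sum_ec_ed_e=LF$ under which every pair is at distance at least $L$. Let $\rho=\min(\mathrm{dist}_d,L)$.

We apply Lemma 4.2 with $K+1$ labels. Each $s\in S$ is a label, with $p_s=1/(2K)$ and $g_s(u)=\rho(u,s)$. An extra label 0 has $p_0=\frac12$ and

$$g_0(u)=\frac12\ln\frac{2K}\epsilon-\rho(u,S).$$

If $u\in S$, then $m(u)\ge1/(2K)$ and $e^{-2g_0(u)}=\epsilon/(2K)$. By Lemma 4.2(a), $u$ does not receive label 0.

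For any vertex $u$, writing $z=\rho(u,S)$, we have

$$m(u)\ge\frac{e^{-2z}}{2K}+\frac{\epsilon e^{2z}}{4K}\ge\frac{\sqrt{\epsilon/2}}K .$$

So $u$ can receive a label $s\in S$ only if $\rho(u,s)<L/2$.

Cut the edges whose ends have different labels. On a surviving $s_i$–$t_i$ path all vertices would share one label. The path meets $S$, so this label would not be 0, and we would get $\rho(s_i,t_i)<L$. Hence we have a multicut. Its expected capacity is at most $(1+5\epsilon)LF$.

Finally, $L\le\ln K+\frac32\ln(1+\ln K)+2.8$, and $5\epsilon L=L/(1+\ln K)\le2.8$. □

COROLLARY 6.2. *If all capacities are at least 1 and $F\ge3$, then*

$$M\le\Bigl(\ln F+\frac52\ln\ln F+O(1)\Bigr)F .$$

*Proof.* Taking one end of each edge of a minimum multicut gives a set $S$ with $K\le M$. Theorem 6.1 first yields $M=O(F\ln F)$, so that $\ln K\le\ln F+\ln\ln F+O(1)$. Substituting this into Theorem 6.1 gives the claim. □

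## 7. Applications.

In the 2CNF≡ deletion problem we are given a weighted graph on $n$ Boolean variables, in which each edge requires its ends to be equal or to be unequal. We seek the minimum weight $\tau$ of a set of edges whose deletion makes the requirements satisfiable. If all edges require inequality, this is graph bipartization.

Call a closed walk *inconsistent* if it uses inequality edges an odd number of times. Let $\nu^*$ be the maximum value of a fractional packing of inconsistent cycles, with the weights as capacities. Clearly $\nu^*\le\tau$.

The reduction to multicut used in [GVY] shows that $\tau=O(\nu^*\log n)$. As an approximation ratio this has been superseded by the $O(\sqrt{\log n})$ of Agarwal et al. [ACMM], which uses a stronger relaxation. For the min-max ratio itself, our lemmas give the following bound.

THEOREM 7.1. $\ \tau\le\frac12\bigl(\ln n+\ln(1+\ln n)+8\bigr)\nu^*$.

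*Proof.* We may treat each connected component separately, so assume the graph is connected. Put $\epsilon=1/(5(1+\ln n))$ and $L=\ln(n/\epsilon)$. By LP duality there are lengths $d$ with $\sum_ec_ed_e=(L+2)\nu^*$ under which every inconsistent cycle has length at least $L+2$. The same then holds for every inconsistent closed walk.

Apply Corollary 4.3 with $T=V$, uniform $p$, and $\rho=\mathrm{dist}_d$. Every vertex is at distance less than $L/2$ from its label. Give each label an independent random bit. Assign to each vertex the value obtained by propagating the bit of its label along a fixed shortest path, obeying the requirements on that path.

Consider an edge $e$ with $d_e\le2$. If its ends have the same label, then $e$ and the two shortest paths form a closed walk of length less than $L+2$. This walk is consistent, so $e$ is satisfied. If the labels differ, $e$ is violated with probability $\frac12$. In all, $e$ is violated with probability at most $\frac12(1+5\epsilon)d_e$. The same bound is trivial when $d_e>2$.

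Deleting the violated edges gives $\tau\le\frac12(1+5\epsilon)(L+2)\nu^*$, and (5) with $H=\ln n$ completes the proof. □

The worst-case ratio of minimum multicut to maximum flow now has a coefficient between $4/(9\ln2)$ and 1. Its exact value remains open.
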